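# Event-Triggered Funnel Control with the Asymptotically Minimal Number of Input Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many updates of a zero-order hold input are needed to keep the tracking error of a nonlinear system inside a narrow funnel. The systems have known relative degree $r$, an unknown positive definite gain matrix and bounded-input bounded-output internal dynamics, and they start on the reference. For locally Lipschitz data, a fixed horizon and a funnel of width proportional to $\varepsilon\to0$, the least number of updates under a mild amplitude bound is $(\Lambda+o(1))\varepsilon^{-1/(r+1)}$, with an explicit constant $\Lambda$. This minimum allows full knowledge of the system and of the future reference. We construct a model-free event-triggered funnel controller that attains it, including the constant, from exact measurements of the error and its first $r-1$ derivatives. No deterministic causal controller stays within a bounded factor of the minimum if the Lipschitz condition is relaxed to a weaker modulus of continuity. For slightly smoother data and sufficiently small $\varepsilon$, the same asymptotic count is attained from two output samples per update.

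## I. Introduction

In many tracking problems the error has to respect a given bound at every instant, while each change of the input costs communication or actuator wear. Funnel control [1], [2] enforces such bounds without a model, but it varies the input continuously.

A zero-order hold version based on known bounds on the dynamics is given in [3]. Schaa and Berger [4] remove the need for such bounds for systems $\dot y=f(y)+u$, by combining a threshold trigger with an auxiliary signal that shifts the reference. In their example the certified inter-event time is $6.8\times10^{-13}$, whereas the shortest observed one is $0.027$. They leave higher relative degree and adaptive tuning to future work. Conservative bounds are also reported for model-based event-triggered tracking [5]. These results do not say how many updates the task requires, or how many more a controller must spend because it does not know the system.

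Optimal sampling has mainly been studied with a model at hand. Event-based and periodic sampling of first order stochastic systems are compared in [6]. Asymptotically optimal offline grids for integral costs are derived in [7] for linear systems and in [8] for bilinear systems. The corresponding problem for a known function is approximation by splines with free knots, where Bernoulli polynomials and monosplines of least deviation are classical tools [9], [10].

In this paper, we answer both questions for narrow funnels $\|e(t)\|<\varepsilon\psi(t)$. Let $u^*$ be the input that tracks the reference exactly, and let $\Gamma$ be the gain matrix along the reference. Under the assumptions of Section II, which include Lipschitz continuity of $u^*$ and $\Gamma$, the least number of updates on $[0,T]$ is

$$\varepsilon^{-\frac1{r+1}}\left(\int_0^T\Big(\frac{\kappa_r\|\Gamma(t)\dot u^*(t)\|}{\psi(t)}\Big)^{\frac1{r+1}}dt+o(1)\right),\qquad \kappa_1=\tfrac1{16},\ \ \kappa_2=\tfrac{\sqrt3}{216},\ \ \kappa_3=\tfrac1{768},\ \dots$$

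The lower bound (Theorem 4) covers inputs computed offline from the exact model. Our main result (Theorem 6) is that one model-free funnel controller attains it for every system in the class. Hence, to leading order, neither a model nor a preview of the reference saves any updates. We are not aware of an earlier model-free controller with this property, even for $r=1$. Theorem 8 shows that the conclusion fails for deterministic causal controllers under every modulus of continuity weaker than Lipschitz. Theorem 9 attains the same count from output samples alone, provided that $\dot u^*$ is Hölder continuous and $\varepsilon$ is small.

Throughout, $\|\cdot\|$ is the Euclidean or the induced norm, $\|x\|_t=\sup_{0\le s\le t}\|x(s)\|$, and $W^{k,\infty}$ is the usual Sobolev space. The *jet* of a function $z$ is $\mathbf z=(z,\dot z,\dots,z^{(r-1)})$. We set

$$h=\varepsilon^{1/(r+1)},\qquad \nu=\frac1{4r(r+1)} .$$

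Limits refer to $\varepsilon\to0$. Constants $C$ and those in $O(\cdot)$ may depend on the system, the reference, $\psi$ and $T$, but not on $\varepsilon$. Further dependence is shown by a subscript.

## II. Problem Formulation

We consider systems with $y(t),u(t)\in\mathbb R^n$ of the form

$$y^{(r)}(t)=F[\mathbf y](t)+G[\mathbf y](t)\,u(t),\qquad \mathbf y(0)=\mathbf y_{\rm ref}(0),\tag{1}$$

where $y_{\rm ref}\in W^{r,\infty}(\mathbb R_{\ge0},\mathbb R^n)$. The unknown operators $F$ and $G$ map continuous functions to measurable ones and satisfy the following.

**(A1)** For all $R,T>0$ there is $L$ such that, whenever $t\le T$ and $\|x\|_t,\|\tilde x\|_t\le R$,
$$\|F[x](t)-F[\tilde x](t)\|+\|G[x](t)-G[\tilde x](t)\|\le L\|x-\tilde x\|_t .$$

**(A2)** For all $R>0$ there are $L,\gamma>0$ such that, whenever $t\ge0$ and $\|x\|_t\le R$,
$$\|F[x](t)\|+\|G[x](t)\|\le L,\qquad \langle z,G[x](t)z\rangle\ge\gamma\|z\|^2\quad\text{for all }z\in\mathbb R^n .$$

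For counting updates we also assume:

**(A3)** The functions $\Gamma=G[\mathbf y_{\rm ref}]$ and $u^*=\Gamma^{-1}\big(y_{\rm ref}^{(r)}-F[\mathbf y_{\rm ref}]\big)$ are locally Lipschitz.

The operators may contain delays and bounded-input bounded-state internal dynamics, as in [2]. The systems of [4] satisfy (A1)–(A3) if $f$ is locally Lipschitz and $y_{\rm ref}\in W^{2,\infty}$. Other initial states can be accommodated by adding a smooth, compactly supported transient to $y_{\rm ref}$. All statements then refer to the adjusted reference.

For a step function $u$, Picard iteration gives a unique Carathéodory solution of (1), which continues as long as $\mathbf y$ stays bounded. The error $e=y-y_{\rm ref}$ satisfies

$$e^{(r)}=\Gamma(u-u^*)+\rho,\qquad \rho=F[\mathbf y]-F[\mathbf y_{\rm ref}]+(G[\mathbf y]-\Gamma)u.\tag{2}$$

Fix $\psi\in W^{1,\infty}(\mathbb R_{\ge0},\mathbb R)$ with $\psi\ge1$, and let $\varepsilon\in(0,1)$.

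**Definition 1.** A step function $u$ is *admissible* on $[0,T]$ if $\|u\|_T\le\varepsilon^{-\nu}$ and the solution of (1) exists and satisfies $\|e\|<\varepsilon\psi$ on $[0,T]$. We write $N^*_\varepsilon(T)$ for the least number of jumps in $(0,T)$ of an admissible input.

No causality is required here, and the amplitude bound tends to infinity as $\varepsilon\to0$.

Let $B_{r+1}$ be the Bernoulli polynomial of degree $r+1$. Let $\beta$ be the $1$-periodic function that equals $\mathrm{const}-B_{r+1}/(r+1)!$ on $[0,1]$, with the constant chosen such that

$$\max\beta=-\min\beta=:\kappa_r .$$

Then $\beta\in C^{r-1}$ and $\beta^{(r)}(x)=\frac12-x$ on $(0,1)$. Each $\beta^{(i)}$ has a zero in every period, so $|\beta^{(i)}|\le1$ for $i\le r$. Define

$$a=\Gamma\dot u^*,\qquad \lambda=\big(\kappa_r\|a\|/\psi\big)^{1/(r+1)},\qquad \Lambda(T)=\int_0^T\lambda(t)\,dt .$$

We will use the standard interpolation inequality on an interval of length $d$,

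$$d^i\|z^{(i)}\|_\infty\le C\big(\|z\|_\infty+d^r\|z^{(r)}\|_\infty\big),\qquad 0\le i<r.\tag{3}$$

**Lemma 2.** Assume (A1) and (A2), and let $\varepsilon$ be small. If $\|u\|\le\varepsilon^{-\nu}$ and $\|e\|\le\varepsilon\psi$ on $[0,t]$, where $t\le T+1$, then $\|\mathbf e\|_t+\|\rho\|_t\le Ch\varepsilon^{2\nu}$.

*Proof.* Extend $e$ by zero to negative times. As long as $\|\mathbf e\|\le1$, (A2) gives $\|e^{(r)}\|\le C\varepsilon^{-\nu}$. Then (3) with $d=\varepsilon^{1/r}=h\varepsilon^{4\nu}$ yields $\|\mathbf e\|\le Ch\varepsilon^{3\nu}<1$. By continuity this holds on all of $[0,t]$, and (A1) gives the bound on $\rho$. ∎

**Lemma 3.** There is $c_r\ge1$, depending only on $r$, with the following property. For $d>0$, $\alpha\in\mathbb R^n$ and jets $\xi,\xi'$, there is a unique $I\in W^{r,\infty}([0,d],\mathbb R^n)$ with $\mathbf I(0)=\xi$ and $\mathbf I(d)=\xi'$ such that $I^{(r)}(t)+\alpha t$ is constant on each of $r$ equal subintervals. It satisfies

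$$\|I\|_\infty+d^r\|I^{(r)}\|_\infty\le c_r\max_{0\le i<r}\big\{d^{r+1}\|\alpha\|,\ d^i\|\xi_i\|,\ d^i\|\xi_i'\|\big\}.$$

*Proof.* By scaling and linearity, it suffices to show for $d=n=1$ that $\alpha=0$ and $\xi=\xi'=0$ force the $r$ constants to vanish. In this case $I^{(r)}$ is orthogonal to all polynomials of degree less than $r$. It changes sign at most $r-1$ times, so it is zero. ∎

## III. A Lower Bound on the Number of Updates

**Theorem 4.** Under (A1)–(A3), $\liminf hN_\varepsilon^*(T)\ge\Lambda(T)$ for every $T>0$.

*Proof. Step 1: We prove a comparison estimate,* by the classical method of counting sign changes, cf. [9].

Let $\alpha,\tau>0$, and let $M\in W^{r,\infty}$ be a scalar function on an interval of length $\ell$. Suppose that $M^{(r)}(s)+\alpha s$ is a step function with $N$ jumps. We claim that

$$|M|<\kappa_r\alpha\tau^{r+1}\quad\Longrightarrow\quad N\ge\ell/\tau-r-2.\tag{4}$$

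Put $B(s)=\alpha\tau^{r+1}\beta(s/\tau)$ and $m=\lfloor\ell/\tau\rfloor$. The function $B-M$ has alternating signs at $2m$ extremal points of $B$. Hence the step function $(B-M)^{(r)}$ has alternating signs at $2m-r$ points, and so it has at least $m-1-r/2$ downward jumps. All jumps of $B^{(r)}$ are upward. Each downward jump is therefore a jump of $M^{(r)}$, which proves (4).

*Step 2: We localize.*

Take admissible inputs along a sequence $\varepsilon\to0$, and fix $K>0$. Let $n_\varepsilon(t)$ be the number of jumps in $(t,t+Kh)\cap(0,T)$. Fix $t\in(0,T)$ at which $u^*$ is differentiable and $a(t)\ne0$. The function $D(s)=\Gamma(t)\Gamma(s)^{-1}-\mathrm{Id}$ is Lipschitz and vanishes at $t$. By (2) and Lemma 2, uniformly for $s\in[t,t+Kh]$,

$$\Gamma(t)\big(u(s)-u^*(t)\big)-(s-t)a(t)=e^{(r)}(s)+q(s),\qquad q=De^{(r)}+o(h).$$

Integration by parts and Lemma 2 give $\int_t^sDe^{(r)}=O(h\|\mathbf e\|_T)=o(h^2)$. Thus the $r$-fold primitive $Q$ of $q$, starting at $t$, is $o(\varepsilon)$.

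Now apply (4) to $M=\langle a(t),e+Q\rangle/\|a(t)\|$ with $\alpha=\|a(t)\|$. Since $|M|\le(1+o(1))\varepsilon\psi(t)$, we may take $\tau=(1+o(1))h/\lambda(t)$. This gives

$$\liminf n_\varepsilon(t)\ge K\lambda(t)-r-2.\tag{5}$$

The inequality is trivial where $a(t)=0$, so it holds almost everywhere.

*Step 3: We integrate.*

If the input has $N$ jumps in total, then $\int_0^Tn_\varepsilon\le KhN$. Fatou's lemma gives $\liminf hN\ge\Lambda(T)-(r+2)T/K$. Let $K\to\infty$. ∎

**Remark 5.** For $r=1$ and $G=\mathrm{Id}$, the setting of [4], the amplitude bound can be dropped, because $\rho=O(\varepsilon)$ inside the funnel for every input. Estimate (5) also shows that periodic updating needs at least $(T\operatorname{ess\,sup}_{[0,T]}\lambda-o(1))/h$ updates. In view of Theorem 6, it is asymptotically suboptimal unless $\lambda$ is constant almost everywhere.

## IV. Controller Design

The proof above suggests that the error should follow a scaled copy of $\beta$ that fills the funnel. We let an auxiliary signal $I$ describe this intended ripple and apply an event-triggered funnel law to $e-I$. The shift of the reference and the threshold trigger come from [4]. The reduction to relative degree one by a linear filter is standard, see [11], and short test inputs are used for local identification in [12].

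The controller knows $n,r,\varepsilon,\psi$ and measures $\mathbf e$. It operates in cycles $[T_k,T_{k+1})$, with $T_0=0$. Each cycle has an integer *level* $j\ge2$ and estimates $(\hat\Gamma,\hat u,\hat b)$ of $(\Gamma,u^*,\dot u^*)$. Put $\theta=\kappa_r/(2c_r)$.

**The plan.** At time $T_k$, $k\ge1$, set $\hat a=\hat\Gamma\hat b$, let $\underline\psi$ be the minimum of $\psi$ on $[T_k,T_k+2j^2h]$, and define

$$\tau=\min\Big\{jh,\ \Big(\frac{(1-1/j)\,\varepsilon\underline\psi}{\kappa_r\|\hat a\|}\Big)^{\frac1{r+1}}\Big\},\qquad m=\Big\lceil\frac{j^2h}\tau\Big\rceil,\qquad d=\theta\min\{\tau,h\},\tag{6}$$

with $\tau=jh$ if $\hat a=0$. The function $I\in W^{r,\infty}([T_k,\infty),\mathbb R^n)$ starts with $\mathbf I(T_k)=\mathbf e(T_k)$ and consists of four consecutive parts:

- a connecting arc of length $d$;
- $m$ periods of $\hat a\tau^{r+1}\beta(\cdot/\tau)$, shifted to begin at a fixed zero of $\beta$;
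- a connecting arc of length $d$;
- the zero function, from $T_k'=T_k+m\tau+2d$ on.

The arcs are given by Lemma 3 with $\alpha=\hat a$. We have $j^2h\le T_k'-T_k\le2j^2h$, and

$$v(t)=\hat u+(t-T_k)\hat b+\hat\Gamma^{-1}I^{(r)}(t),\qquad t\in[T_k,T_k'),\tag{7}$$

is a step function with at most $m+2r+1$ steps.

**Holds.** A *hold* with nominal value $v$ and timeout $\ell$, started at time $s$, applies

$$\boxed{\begin{aligned}u(t)&=v+h\,\omega(s),\qquad \omega=-\frac{\sigma}{1-\|\sigma\|},\\ \sigma&=\frac{2^rj}{\theta\varepsilon}\Big(1+h\frac{d}{dt}\Big)^{r-1}(e-I).\end{aligned}}\tag{8}$$

An *event* occurs when $\|\omega(t)-\omega(s)\|=1$. The hold ends at the first event or at $s+\ell$, whichever comes first.

**A cycle** has three parts.

1. *Tracking.* Execute the steps of (7) as holds. If an event occurs, the cycle *fails*. In that case, discard the remaining steps and start holds with value $\hat u$ and timeout $h$ as long as the current time is less than $T_k'$. The plan $I$ is kept.
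2. *Probing.* Execute $n+1$ holds with timeout $\varepsilon^2$, whose nominal values are $0$ and the $n$ unit vectors. The last one ends at $T_{k+1}$. Let $u_i$ be the applied inputs, and let $q_i$ be the difference quotients of $e^{(r-1)}$ over these holds.
3. *Estimation.* Define the next estimates by
$$q_i=\hat\Gamma_+(u_i-\hat u_+)\quad(0\le i\le n),\qquad \hat b_+=\frac{\hat u_+-\hat u}{T_{k+1}-T_k}.\tag{9}$$
Use $(\mathrm{Id},0,0)$ instead if (9) has no unique solution with invertible $\hat\Gamma_+$, or if one of $\hat\Gamma_+,\hat\Gamma_+^{-1},\hat u_+,\hat b_+$ has norm above $1/\varepsilon$.

Cycle $0$ has $I=0$, omits tracking, and sets $\hat b=\hat b_+=0$.

**The level.** The initial level is $J=\max\{2,\lfloor\log_2(1/h)\rfloor\}$. A level $j>2$ is lowered by one for the next cycle once $\lceil2^{-j}/h\rceil$ cycles have failed at that level.

**Theorem 6.** Consider system (1) under (A1) and (A2), with the controller (6)–(9). For every $\varepsilon\in(0,1)$ there is a global solution, and

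1. $\|e(t)\|<\varepsilon\psi(t)$ for all $t\ge0$;
2. $u$ and $\mathbf y$ are bounded;
3. the lengths of all holds have a positive lower bound, depending on the system and on $\varepsilon$.

Assume also (A3), fix $T>0$, and let $N_\varepsilon(T)$ be the number of holds that start in $(0,T)$. Then $\|u\|_T\le C$ for small $\varepsilon$, and

$$\lim_{\varepsilon\to0}hN_\varepsilon(T)=\lim_{\varepsilon\to0}hN^*_\varepsilon(T)=\Lambda(T).$$

In particular, $N_\varepsilon(T)/N_\varepsilon^*(T)\to1$ whenever $\Lambda(T)>0$.

*Proof. Step 1: We show that the error stays in the funnel.*

In cycle $k$, put $\delta=e-I$ and $S(t)=\max_{[T_k,t]}\|\sigma\|$. The jet of $\delta$ vanishes at $T_k$, and the trigger keeps $\|\sigma\|<1$ on every hold. With zero initial values, the operators $(1+h\frac d{dt})^{-1}$ and $h\frac d{dt}(1+h\frac d{dt})^{-1}$ have sup-norm gains at most $1$ and $2$. Hence

$$h^i\|\delta^{(i)}(t)\|\le\frac{\theta\varepsilon}{2j}S(t),\qquad 0\le i<r.\tag{10}$$

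Since $I=0$ during probing, every cycle starts with $h^i\|e^{(i)}(T_k)\|\le\theta\varepsilon$.

By (6), the periodic part of $I$ has norm at most $(1-1/j)\varepsilon\underline\psi$. It vanishes at its endpoints, and $d\le\theta\tau$, $d\le h$. So all entries of the maximum in Lemma 3 are at most $\theta\varepsilon\underline\psi/\kappa_r$, and on both arcs

$$\|I\|+d^r\|I^{(r)}\|\le\varepsilon\underline\psi/2.\tag{11}$$

Thus $\|I\|\le(1-1/j)\varepsilon\psi$ throughout the cycle. With (10) and $\psi\ge1$ this gives $\|e\|<\varepsilon\psi$.

*Step 2: We show global existence and bound the hold lengths.*

On a hold with nominal value $v$, differentiating (8) and using (10) gives

$$h\dot\sigma=\frac{2^rj}\theta\big(G[\mathbf y]\,\omega+\zeta\big),\qquad \|\zeta\|\le\frac{\|F[\mathbf y]+G[\mathbf y]v-y_{\rm ref}^{(r)}-I^{(r)}\|}h+\|G[\mathbf y]\|+2^r.$$

Suppose that $\|\zeta\|\le Z$, with $Z\ge1$, on an initial part of the cycle. There we have

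$$\langle\sigma,G[\mathbf y]\omega+\zeta\rangle\le\|\sigma\|(Z-\gamma\|\omega\|).$$

Moreover, $\sigma(T_k)=0$, and the Jacobian of $\sigma\mapsto\omega$ has norm $(1+\|\omega\|)^2$. It follows that

$$\|\omega\|\le Z/\gamma,\qquad \|\dot\omega\|\le C'jZ^3/h,\tag{12}$$

where $C'$ depends only on $r$ and the constants in (A2).

Fix $\varepsilon$. The estimates are bounded by $1/\varepsilon$ and $j\le J$, so $\tau$, $d$ and all timeouts are bounded below uniformly in $k$. Also $\mathbf I$, $I^{(r)}$ and the nominal values are bounded uniformly in $k$. By (10), so is $\mathbf y$. Hence (A2) provides one $Z$ for all cycles.

By (12), $u$ is bounded, and each hold that ends in an event lasts at least $h/(C'JZ^3)$. The holds therefore do not accumulate, and assertions 1–3 follow.

*Step 3: We derive bounds that are uniform for small $\varepsilon$.*

From now on assume (A3), and consider the cycles with $T_k\le T$. For $k\ge1$ their lengths lie in $[j^2h,3j^2h]$. Since $j\le J=O(\log(1/\varepsilon))$, the last one ends at a time $T^+=T+o(1)$. We show by induction that the estimates of each cycle $k\ge1$ satisfy

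$$\|\hat\Gamma-\Gamma(T_k)\|+\|\hat u-u^*(T_k)\|\le h^{3/2},\qquad \|\hat b\|\le1+\operatorname*{ess\,sup}_{[0,T+1]}\|\dot u^*\|.\tag{13}$$

Assume this for cycles $1,\dots,k$, where $k\ge0$. In these cycles $\|\hat a\|\le C$, so $\tau,d\ge h/C$. By (6) and (11), $\|I^{(r)}\|\le Cjh$. Inequality (3) on intervals of length $h$, together with (10), gives

$$\|\mathbf e\|_{T_{k+1}}\le CJh^2\le1 .$$

Consequently (A1) and (A2) apply with constants independent of $\varepsilon$, and

$$\|F[\mathbf y]-F[\mathbf y_{\rm ref}]\|+\|G[\mathbf y]-\Gamma\|\le CJh^2.\tag{14}$$

During tracking, all nominal values satisfy $\|v-u^*(t)\|\le Cj^2h$, also after a failure. We can therefore take $Z=Cj^2$ in (12). This gives $\|\omega\|\le Cj^2$ and $\|\dot\omega\|\le Cj^7/h$ during tracking. In particular,

$$\text{a cycle of level } j \text{ contains at most } Cj^9 \text{ holds.}\tag{15}$$

Probing starts with $1-\|\sigma\|\ge1/(Cj^2)$. As long as $h\|\omega\|\le1$, we have $\|u\|\le2$ and $\|\dot\sigma\|\le Cj/h^2$. So $\sigma$ moves by at most $Cj\varepsilon^2/h^2\le Cj\varepsilon$, and $1-\|\sigma\|$ loses at most half its value. Hence $\|\omega\|\le Cj^2$ throughout the cycle, and $\|u\|\le C$.

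By (2) and (14),

$$q_i=\Gamma(T_{k+1})\big(u_i-u^*(T_{k+1})\big)+O(Jh^2).$$

The vectors $u_i-u_0$ differ from the unit vectors by $O(J^2h)$. Thus (9) determines $\Gamma(T_{k+1})$ and $u^*(T_{k+1})$ up to $O(Jh^2)=o(h^{3/2})$. For $k\ge1$ it follows that

$$\hat b_+=\frac{u^*(T_{k+1})-u^*(T_k)}{T_{k+1}-T_k}+O(h^{1/2}).\tag{16}$$

The default estimates are therefore not used, and (13) holds for cycle $k+1$. None of the constants depends on $k$, so the induction is complete.

*Step 4: We show convergence of the slope estimate.*

Regard $\hat b$ and $\hat a$ as step functions of time. Fix $t\in(0,T)$ at which $u^*$ is differentiable. For small $\varepsilon$, it lies in a cycle $k\ge2$, of some level $j$. The preceding cycle has level $j$ or $j+1$. It therefore has length at least $j^2h$ and lies within distance $10j^2h=o(1)$ of $t$. By (16), $\hat b(t)\to\dot u^*(t)$. With (13) we obtain

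$$\hat a\to a\ \text{ boundedly almost everywhere},\qquad \int_0^{T^+}\|\hat b-\dot u^*\|\to0.\tag{17}$$

*Step 5: We show that no fixed level is abandoned for small $\varepsilon$.*

Fix $j\ge3$. For a cycle $k\ge1$ of this level, put $E_k=h^{-1}\int_{T_k}^{T_{k+1}}\|\hat b-\dot u^*\|$. During tracking and up to the first event, on the hold started at $s$,

$$\delta^{(r)}=h\Gamma\omega(s)+\Gamma\big(\hat u+(t-T_k)\hat b-u^*\big)+(\Gamma\hat\Gamma^{-1}-\mathrm{Id})I^{(r)}+\rho .$$

By (13) and (14), the last three terms have norm at most $C_jh(E_k+h^{1/2})$. As long as $S\le1/4$, we have $\|\omega(s)\|\le2S$, and (10) gives

$$h\|\dot\sigma\|\le C_j\big(S+E_k+h^{1/2}\big).$$

Gronwall's inequality on an interval of length at most $2j^2h$ yields $S\le C_j(E_k+h^{1/2})$.

No event can occur while $S\le1/4$, since then $\|\omega\|\le1/3$. For small $\varepsilon$, every failed cycle of level $j$ thus has $E_k\ge1/C_j$. By (17), $\sum_kE_k=o(1/h)$. Hence only $o(1/h)$ cycles fail at level $j$, which is eventually less than $2^{-j}/h$. Since $J\to\infty$, all cycles under consideration have level at least $j$ for small $\varepsilon$.

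*Step 6: We count the holds.*

Fix $j_0\ge3$, and take $\varepsilon$ so small that all levels are at least $j_0$. For $j\le J$ we have $\lceil2^{-j}/h\rceil\le2^{1-j}/h$. By (15), the failed cycles contain at most $Ch^{-1}\sum_{j\ge j_0}j^92^{-j}$ holds in total.

Cycle $0$ contains $n+1$ holds. Since $m\ge j$, every other cycle that does not fail contains at most

$$m+2r+n+2\le\Big(1+\frac C{j_0}\Big)\frac{T_{k+1}-T_k}\tau$$

holds. By (6),

$$\frac h\tau\le\frac1{j_0}+\Big(\frac{\kappa_r\|\hat a\|}{(1-1/j_0)\underline\psi}\Big)^{\frac1{r+1}} .$$

Summing over the cycles and using (17) and $\underline\psi\to\psi$, we find

$$\limsup hN_\varepsilon(T)\le\Big(1+\frac C{j_0}\Big)\Big(\frac T{j_0}+\frac{\Lambda(T)}{1-1/j_0}\Big)+C\sum_{j\ge j_0}j^92^{-j}.$$

Letting $j_0\to\infty$ gives $\limsup hN_\varepsilon(T)\le\Lambda(T)$. The input is admissible for small $\varepsilon$, so $N^*_\varepsilon(T)\le N_\varepsilon(T)$. Theorem 4 completes the proof. ∎

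**Remark 7.** The level tunes the safety margin, which is the fraction $1/j$ of the funnel width. Under (A3), $\dot u^*$ is only measurable and locally bounded, so no rate in (17) is available from which a margin could be chosen in advance. The summable failure budgets allow the controller to find a workable margin at a cost of $o(1/h)$ updates.

## V. Necessity of Lipschitz Continuity

Consider the scalar system

$$y^{(r)}=u-u^*(t),\qquad \mathbf y(0)=0,\qquad y_{\rm ref}=0,\qquad \psi=1.\tag{18}$$

It satisfies (A1) and (A2) for every bounded continuous $u^*$. By a *causal controller* we mean any deterministic rule that produces a right-continuous step function $u$ whose restriction to $[0,t]$ is determined by $\varepsilon$ and $u^*|_{[0,t]}$. Let $N_\varepsilon(1)$ be its number of jumps in $(0,1)$, with $N_\varepsilon(1)=\infty$ if it violates the funnel on $[0,1]$.

**Theorem 8.** Let $\varpi:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\varpi(t)/t\to\infty$ as $t\to0$. For every causal controller there are a bounded continuous $u^*$ with $|u^*(t)-u^*(s)|\le\varpi(|t-s|)$ for $t\neq s$, and a sequence $\varepsilon_i\to0$, such that $N^*_{\varepsilon_i}(1)<\infty$ and

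$$N_{\varepsilon_i}(1)\ge i\big(N^*_{\varepsilon_i}(1)+\varepsilon_i^{-1/(r+1)}\big)\qquad\text{for all } i\ge1 .$$

*Proof.* We use bisection, as in lower bounds for online tracking [13]. Write $e=V-W$, where $V$ and $W$ are the $r$-fold primitives of $u$ and $u^*$. Put $s_i=1-2^{1-i}$. We construct $W=\sum_{i\ge1}W_i$, with $W_i$ smooth and supported in the second half of $[s_i,s_{i+1}]$, such that $|W_i|\le2\varepsilon_i$ and $\varepsilon_{i+1}\le\varepsilon_i/4$. Suppose that $W_1,\dots,W_{i-1}$ are fixed. The value $\varepsilon=\varepsilon_i$ is chosen in Step 3.

*Step 1: We construct an offline input.*

Divide $[0,s_i]$ into intervals of length $d$. On each, take the Taylor polynomial of $W$ of degree $r$, and add the correction from Lemma 3, with $\alpha=0$, that matches the jets of $W$ at both ends. The error is at most $C_id^{r+1}$. On the first half of $[s_i,s_{i+1}]$, use Lemma 3 to move to a constant $q$ with $|q|<\varepsilon/2$, and stay there.

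For $d$ a small multiple of $h$, this gives an input with amplitude at most $C_i$ and at most $C_i/h$ jumps, where $C_i$ depends only on the earlier stages. On $[s_{i+1},1]$ we will have $|W|\le\varepsilon/2$. Hence $N^*_\varepsilon(1)\le C_i/h$ for small $\varepsilon$, provided that some such $q$ satisfies $|q-W_i|<\varepsilon$.

*Step 2: We force updates.*

Choose $K$, independently of $\varepsilon$, such that at least $i(C_i+1)/h$ consecutive rounds of length $\ell=h/K$ fit into the second half of $[s_i,s_{i+1}]$. Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(0,1)$, with $\chi(1/2)=1$. We maintain an open interval of candidates for $q$, initially $(-\varepsilon/2,\varepsilon/2)$.

At the start $s$ of a round, let $q_0$ be the midpoint of this interval. Let $p$ be the value that the controller's $V$ would take at $s+\ell/2$ without a further jump. By causality, $p$ is already determined. Define $W_i(t)=c\,\chi((t-s)/\ell)$ on the round, as follows.

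- If $p\le q_0$, take $c=q_0+\varepsilon$ and keep the open upper half of the interval.
- If $p>q_0$, take $c=q_0-\varepsilon$ and keep the open lower half.

In both cases $|p-c|\ge\varepsilon$, so the controller must jump during the round or violate the funnel. Every remaining candidate satisfies $|q|<\varepsilon$ and $|q-c|<\varepsilon$, hence $|q-W_i|<\varepsilon$ on the round. A candidate remains after the last round. Therefore $N_\varepsilon(1)\ge i(C_i+1)/h$ and $N^*_\varepsilon(1)\le C_i/h$.

*Step 3: We verify the modulus of continuity.*

Since $\varepsilon=K^{r+1}\ell^{r+1}$, we have $|W_i^{(r)}|\le CK^{r+1}\ell$ and

$$|W_i^{(r)}(t)-W_i^{(r)}(s)|\le CK^{r+1}\min\{|t-s|,\ell\},$$

with $C$ depending only on $\chi$ and $r$. Choose $\varepsilon_i$ so small that these bounds are at most $2^{-i}$ and $2^{-i}\varpi(|t-s|)$, respectively. Then $u^*=\sum_iW_i^{(r)}$ has the required properties. ∎

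## VI. Sampled Output Measurements

The controller of Section IV monitors the exact jet of the error and relies on very short probes. For smoother data, neither is needed to reach the minimal count. The following controller combines a low-gain internal model of a ramp [14] with step-size control as used in numerical integration [15].

For small $\varepsilon$, set

$$g=\frac1{\ln(1/\varepsilon)},\qquad \mu=g^{3r+8},\qquad \tau_0=(\mu\varepsilon)^{1/r},\qquad \bar\tau=h/g .$$

Choose $x_\pm\in[0,1)$ with $\beta(x_\pm)=\pm\kappa_r$. The input equals $u_k$ on $[t_k,t_{k+1})$, where $t_0=0$ and $t_{k+1}=t_k+\tau_k$. The controller receives only samples $e_k^\pm$ with

$$\|e_k^\pm-e(t_k+x_\pm\tau_k)\|\le\mu\varepsilon .$$

Let $\nabla$ be the backward difference. With $u_0=u_{-1}=0$ and $p_k=0$ for $k<0$, define

$$\boxed{\begin{aligned}p_k&=\frac{e_k^++e_k^-}{2\tau_k^r},\qquad \nabla^2u_{k+1}=-g(\nabla+g^2)^{r+1}p_k,\\ \tau_{k+1}&=\begin{cases}\min\{(1+\mu)\tau_k,\bar\tau\},&\text{if }\|e_k^+-e_k^-\|\le2(1-g)\varepsilon\psi(t_k),\\ \max\{\tau_k/(1+\mu),\tau_0\},&\text{otherwise.}\end{cases}\end{aligned}}\tag{19}$$

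The sum of the two samples drives the input, and their difference drives the hold length.

**Theorem 9.** Assume (A1)–(A3), let $\dot u^*$ be locally Hölder continuous, and fix $T>0$. For all sufficiently small $\varepsilon$, the input generated by (19) is admissible on $[0,T]$. The number $N_\varepsilon(T)$ of times $t_k$ in $(0,T)$ satisfies $hN_\varepsilon(T)\to\Lambda(T)$. Both statements are uniform in the permitted measurement errors.

*Proof.* Every positive power of $\varepsilon$ is eventually smaller than every power of $g$, and we use this without comment. For $x\in[0,1]$ define

$$z_k(x)=\frac{e(t_k+x\tau_k)-\tau_k^{r+1}a(t_k)\beta(x)}\varepsilon,\quad w_k=\frac{\tau_k^r}\varepsilon\big(u_k-u^*(t_k+\tfrac{\tau_k}2)\big),\quad \pi_k=\frac{\tau_k^r}\varepsilon p_k .$$

Let $X_k=(\mathbf z_k(0),w_k,w_{k-1},\pi_{k-1},\dots,\pi_{k-r-1})$, where entries with negative index are zero. Then $\|X_0\|=O(\mu)$.

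*Step 1: We show stability of a frozen recursion.*

For a constant matrix $\Gamma_0\in\Gamma([0,T+1])$, consider

$$\begin{aligned}z_k^{(r)}&=\Gamma_0w_k,&\mathbf z_{k+1}(0)&=\mathbf z_k(1),\\ \pi_k&=\tfrac12\big(z_k(x_+)+z_k(x_-)\big),&\nabla^2w_{k+1}&=-g(\nabla+g^2)^{r+1}\pi_k.\end{aligned}\tag{20}$$

This is a linear recursion $X_{k+1}=A(\Gamma_0)X_k$, where $A$ is affine in $\Gamma_0$ with coefficients bounded uniformly in $g\le1$. We claim that, for small $g$,

$$\|A(\Gamma_0)^k\|\le Cg^{-2r-3}(1+g^2/2)^{-k}.\tag{21}$$

Take any solution of (20) and concatenate the $z_k$ to a function $z$. The $r$-th difference of $z$ is an average of $z^{(r)}$. So for $k\ge r$ we have $\nabla^r\pi_k=\Gamma_0\sum_{i=0}^rb_iw_{k-i}$, with fixed weights $b_i$ of sum one. Put

$$s=1-\zeta,\qquad b(\zeta)=\sum_{i=0}^rb_i\zeta^{i+1},\qquad P(\zeta)=s^{r+2}\mathrm{Id}+g\,b(\zeta)(s+g^2)^{r+1}\Gamma_0 .$$

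Eliminating either sequence shows that $P(\zeta)\sum_kw_k\zeta^k$ and $P(\zeta)\sum_k\pi_k\zeta^k$ are polynomials. Their degrees are bounded in terms of $r$, and their coefficients are $O(\|X_0\|)$.

For $|\zeta|\le1+g^2/2$ we have $\operatorname{Re}s\ge-g^2/2$, and hence $|s+g^2|\ge\max\{|s|,g^2/2\}$. Since $b(\zeta)=1+O(|s|)$, it follows that

$$(s+g^2)^{-r-1}P(\zeta)=s\,\mathrm{Id}+g\Gamma_0+O\big(g(g+|s|)\big).$$

By (A2), the least singular value of $s\,\mathrm{Id}+g\Gamma_0$ is at least

$$\max\{g\gamma-g^2/2,\ |s|-Cg\}\ge(g+|s|)/C.$$

Thus $\|P(\zeta)^{-1}\|\le Cg^{-2r-3}$ on this disc. Cauchy's estimates bound $w_k$ and $\pi_k$ as required in (21).

Finally, $\mathbf z_k(0)$ is a fixed linear function of $\pi_{k+i}$ and $\Gamma_0w_{k+i}$, $0\le i<r$. Indeed, if these all vanish, then $z$ is a polynomial of degree less than $r$ on $[k,k+r]$. The polynomial $z(\cdot+x_+)+z(\cdot+x_-)$ then has $r$ zeros, which forces $z=0$. This proves (21).

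*Step 2: We compare the closed loop with (20).*

Let $R_k=(\tau_k\lambda(t_k)/h)^{r+1}$, which is the amplitude of the $\beta$-term divided by the funnel radius $\varepsilon\psi(t_k)$. We prove by induction that the funnel holds on $[0,t_k]$ and

$$\|X_i\|\le g^{3/2},\qquad R_i\le1-g/2\qquad(i\le k).\tag{22}$$

This is true for $k=0$. Assume it for some $k$ with $t_k\le T$, and put $\eta=\mu\bar\tau^{r+1}/\varepsilon=g^{2r+7}$.

Since $\tau_i\ge\tau_0$, we have $\|u_i\|\le C+1/\mu\le\varepsilon^{-\nu}$ for $i\le k$. As long as $\|e\|\le\varepsilon\psi$ on the $k$-th hold, (2), Lemma 2 and the Hölder continuity of $\dot u^*$ give

$$z_k^{(r)}=\Gamma(t_k)w_k+O(\eta).$$

Hence $\|z_k\|\le Cg^{3/2}$. Together with $R_k\le1-g/2$, this keeps $e$ strictly inside the funnel on the whole hold.

The other three equations in (20) also hold up to $O(\eta)$:

- For the jets, use $\tau_{k+1}/\tau_k=1+O(\mu)$, the Hölder continuity of $a$, and the periodicity of $\beta\in C^{r-1}$.
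- For $\pi_k$, use $\beta(x_+)+\beta(x_-)=0$ and the bound on the measurement errors.
- For $w_{k+1}$, multiply the input law in (19) by $\tau_k^r/\varepsilon$. For $k\ge1$, the second difference of $u^*(t_k+\tau_k/2)$ is $O(\mu\bar\tau)$. For $k=0$, all terms containing $u^*$ are $O(\mu)$.

Therefore $X_{k+1}=A(\Gamma(t_k))X_k+O(\eta)$, and the same holds at all earlier indices.

Over $K=\lceil g^{-3}\rceil$ steps, $\Gamma$ changes by $O(K\bar\tau)=O(\eta)$. Freeze it over the last $\min\{K,k+1\}$ steps. Variation of constants and (21) give

$$\|X_{k+1}\|\le Cg^{-2r-3}\big((1+g^2/2)^{-K}+\|X_0\|+\eta g^{-2}\big)\le Cg^2\le g^{3/2}.$$

It remains to bound $R_{k+1}$. We have

$$\frac{\|e_k^+-e_k^-\|}{2\varepsilon\psi(t_k)}=R_k+O(g^{3/2}),\qquad R_{k+1}=\Big(\frac{\tau_{k+1}}{\tau_k}\Big)^{r+1}R_k+o(\mu).\tag{23}$$

If $R_k\ge1-3g/4$, the second case in (19) applies, and $\tau_k\ge h/C>2\tau_0$. Then $\tau_{k+1}=\tau_k/(1+\mu)$ and $R_{k+1}\le R_k$. Otherwise $R_{k+1}\le1-3g/4+O(\mu)\le1-g/2$. This completes the induction and proves admissibility.

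*Step 3: We count the updates.*

Put $Q_k=\max\{R_k,\tau_k/\bar\tau\}$. If $Q_k<1-2g$, then (19) and (23) give $\tau_{k+1}=(1+\mu)\tau_k$. Hence at most $O(\mu^{-1}\ln(1/\varepsilon))=o(1/h)$ steps pass before $Q_k\ge1-3g$.

This inequality then persists. If $1-3g\le Q_k<1-2g$, then $Q_{k+1}\ge Q_k$ by (23). If $Q_k\ge1-2g$, then $Q_k$ drops by at most $O(\mu)$ in one step. For all these indices,

$$(1-3g)\,h\le\tau_k\big(\lambda(t_k)+g\big).$$

Summing over $k$ gives a Riemann sum of the continuous function $\lambda$, so $\limsup hN_\varepsilon(T)\le\Lambda(T)$. Theorem 4 gives the reverse inequality. ∎

**Remark 10.** Unlike Theorem 6, Theorem 9 guarantees the funnel only for $\varepsilon$ below a threshold that depends on the system and the horizon. The parameters $g$ and $\mu$ were chosen to work for all systems at once, and the threshold obtained from the proof is very small.

## VII. Example

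For $\dot y=f(y)+u$, Theorem 6 gives

$$\lim_{\varepsilon\to0}\sqrt\varepsilon\,N_\varepsilon(T)=\lim_{\varepsilon\to0}\sqrt\varepsilon\,N^*_\varepsilon(T)=\frac14\int_0^T\sqrt{\frac{\big\|\ddot y_{\rm ref}-\frac d{dt}f(y_{\rm ref})\big\|}{\psi}}\;dt .$$

Take the Lorenz system and the reference used in [4], with $\psi(t)=14e^{-t}+1$. By the triangle inequality, the three components of $a$ are bounded by $37$, $22$ and $27$. Hence $\|a\|<51$ and $\Lambda(T)<1.8\,T$. For small $\varepsilon$, both controllers therefore hold the input for more than $0.55\sqrt\varepsilon$ time units on average. This is an asymptotic statement and makes no claim about the value $\varepsilon=1$ simulated in [4].

## VIII. Conclusion

For systems satisfying (A1)–(A3), we have determined the leading term of the least number of input updates compatible with a narrow funnel on a finite horizon. A model-free event-triggered funnel controller attains this term for every relative degree. For deterministic causal controllers, the Lipschitz assumption cannot be relaxed to a weaker modulus of continuity. It remains open how large the lower-order cost of not knowing the system is, and what the minimal count is when input channels are updated separately.
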